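\documentclass[final]{siamltex}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Characterization of the Nondegenerate Finite Games with Value Functions Continuous or Monotone in Information Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic teams and zero-sum games, the value is continuous in the information structure under total variation, and information never hurts the player who receives it. We prove a converse for games with finitely many players, states and actions. A value function is any selection of Nash equilibrium costs, one for each absolutely continuous information structure. We assume two nondegeneracy conditions: no two actions of a player are ever tied in all states at once, and the players' decisions influence one another, directly or indirectly. Suppose first that every player has a choice and every action is strictly dominant in some state. Then a continuous value function exists if and only if a monotone one exists, and this happens exactly when the game is, up to scaling and action-independent terms, a zero-sum game between two teams, one of which may be empty. For two players, only teams and zero-sum games remain. Without the dominance hypothesis, we give exact criteria in terms of minimal blocks of actions closed under best responses. We also characterize the nondegenerate games having a value function that is upper semicontinuous, or continuous, under weak or setwise convergence. The converses hold for every equilibrium selection and every fixed prior of full support.
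\end{abstract}

\section{Introduction}

The outcome of a stochastic decision problem depends on its information structure, the joint law of the hidden state and the players' measurements. For one decision maker this dependence is very regular. The optimal cost is continuous under total variation, and it cannot increase when the measurement becomes more informative \cite{Blackwell}. Hogeboom-Burr and Y\"uksel \cite{HBY} proved that the continuity extends to teams and to zero-sum games, and gave a non-zero-sum game in which it fails. Monotonicity has the same status: it holds in these two classes and fails in various examples.

Counterexamples do not locate the boundary of the theory. They leave open whether other classes, such as potential or supermodular games, are equally regular, and whether a careful choice among multiple equilibria restores regularity. This paper locates the boundary for finite games under two nondegeneracy conditions.

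\section{Preliminaries, Literature Review and Statement of Main Results}

\subsection{Information Structures and Value Functions}

A \emph{game} consists of $n\ge2$ players, a finite state space $\X$, finite action spaces $\U^i$ with product $\U$, and costs $c=(c^1,\dots,c^n):\X\times\U\to\R^n$. Player $i$ observes $y^i\in\R$; every standard Borel measurement can be encoded in this way. An \emph{information structure} is a probability measure $\mu$ on $\X\times\R^n$, whose marginal $\zeta$ on $\X$ is the \emph{prior}. As in \cite{HBY}, we always assume the following.

\smallskip
\textit{A1}: $\mu\ll\zeta\otimes Q^1\otimes\dots\otimes Q^n$ for some probability measures $Q^i$ on $\R$.
\smallskip

A policy $\gamma^i$ is a stochastic kernel from $\R$ to $\U^i$. Players randomize independently, and Player $i$ minimizes $J^i(\mu,\gamma)=E^{\mu,\gamma}[c^i(x,u)]$. Nash equilibria exist under A1 \cite{MW}. We write $\kappa^i\mu$ for the structure obtained by passing $y^i$ through a stochastic kernel $\kappa^i$. This \emph{garbling} preserves A1.

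\begin{definition}
A \emph{value function} is a map $\mu\mapsto V(\mu)\in\R^n$ such that, for each $\mu$, $V(\mu)=J(\mu,\gamma)$ for some Nash equilibrium $\gamma$ under $\mu$. It is \emph{monotone} if $V^i(\mu)\le V^i(\kappa^i\mu)$ for all $\mu$, $i$ and $\kappa^i$.
\end{definition}

No consistency is required of the selection, not even invariance under relabeling of measurements.

A sequence $\mu_m$ converges to $\mu$ \emph{weakly} if integrals of bounded continuous functions converge, and \emph{setwise} if integrals of bounded measurable functions converge. We put $\|\mu-\nu\|_{TV}=\sup_{\|f\|_\infty\le1}|\int f\,d\mu-\int f\,d\nu|$. Continuity is understood along sequences, and $V$ is \emph{upper semicontinuous} if each $V^i$ is.

\subsection{Blocks, Switches and Assumptions}

A \emph{block} is a product $S=\prod_iS^i$ of nonempty sets $S^i\subset\U^i$. Player $i$ is \emph{active} in $S$ if $|S^i|\ge2$. A \emph{belief} of Player $i$ over $S$ is a nonzero nonnegative vector $\beta$ indexed by $\X\times S^{-i}$. We do not normalize beliefs. A \emph{best response} to $\beta$ minimizes $\ip{\beta}{c^i(\cdot,a,\cdot)}$ over $a\in\U^i$.

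The block is \emph{closed} if, for each $i$, the set $S^i$ contains a best response to every belief over $S$. A \emph{minimal block} is a closed block containing no smaller closed block. Minimal blocks exist because $\U$ is closed.

Let $S$ be minimal. A pair $e=(a,b)$ of distinct actions in $S^i$ is a \emph{switch}, with \emph{owner} $o(e)=i$, if for some belief over $S$ these are the only best responses lying in $S^i$. For $F$ defined on $\X\times S$, put
\[
\Delta_eF(x,u^{-i})=F(x,a,u^{-i})-F(x,b,u^{-i}).
\]
The \emph{influence graph} of $S$ has the switches as vertices. It has an arc $e'\to e$ if $o(e')\ne o(e)$ and $\Delta_{e'}\Delta_ec^{o(e)}$ is not identically zero. Thus $e'\to e$ means that the decision $e'$ affects the incentives governing the decision $e$.

\smallskip
\textbf{Assumptions.}

\textit{A2}: For every $i$, all distinct $a,b\in\U^i$, and every profile $q^{-i}$ of mixed actions of the others, there is a state $x$ with $c^i(x,a,q^{-i})\ne c^i(x,b,q^{-i})$.

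\textit{A3}: The influence graph of every minimal block with at least two active players is strongly connected.

\begin{remark}\rm
A2 holds if every action is strictly dominant in some state, or if costs have strictly monotone differences in the state and the player's own action. A3 holds if, for any two actions of $i$, any two actions of $j\ne i$, and any fixed actions of the rest, the mixed second difference of $c^i$ is nonzero in some state. Both hold on an open dense set of games when $|\X|>\sum_{j\ne i}(|\U^j|-1)$ for all $i$. Indeed, the failure of A2 is a closed condition that imposes $|\X|$ independent linear equations on $c^i$, with only $q^{-i}$ as a free parameter.
\end{remark}

\begin{definition}
A minimal block is \emph{aligned} for Player $j$ if, for every switch $e$, the function $\Delta_ec^j$ is a scalar multiple of $\Delta_ec^{o(e)}$. It is \emph{positively aligned} for $j$ if these scalars are nonnegative.
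\end{definition}

Alignment says that $j$ is indifferent about a switch whenever its owner is.

\subsection{Literature review}

\subsubsection{Single Decision-Maker Problems}
Monotonicity goes back to Blackwell \cite{Blackwell}. Continuity under total variation, and upper semicontinuity under weak and setwise convergence, are due to Y\"uksel and Linder \cite{YL}. In a signaling model, Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} determine when the sender's payoff is continuous in the receiver's posterior. Their result is closest to our case of a single active player.

\subsubsection{Zero-Sum Games and Stochastic Teams}
Information structures were compared for zero-sum games in \cite{Peski,HBYcomp} and for teams in \cite{LRS}. Continuity was studied in \cite{GPR,HBY}. For two opposing teams, each with common randomness, continuity and monotonicity are proved in \cite{HBYteams}. All of these works take the class of games as given. De Meyer, Lehrer and Rosenberg \cite{DLR} solve a different inverse problem, describing the functions that arise as values of zero-sum games.

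\subsubsection{General Stochastic Games}
That information can hurt is classical \cite{Hirshleifer,KTZ}; see \cite{BWOJ} for a local analysis along equilibrium branches. The closest converse is that of Bassan, Gossner, Scarsini and Zamir \cite{BGSZ}. They show that all players prefer an information structure to every coarser one if it yields a unique Pareto payoff. For every payoff polytope without this property, they construct \emph{some} game in which the conclusion fails. Here the game is given, and only the information may be constructed. The papers \cite{KM,BMV} identify topologies under which approximate equilibria of all games are continuous. We fix the topology, keep exact equilibria, and identify the games.

Several of our tools have precedents. Closed blocks are a version of the preparations of \cite{Voorneveld}. Alignment resembles the transference of indifference in \cite{MS}, and proportional cost differences between adjacent best responses appear in \cite{MU}. Chains of unlikely types are familiar from \cite{Rubinstein,WY}, purification by private noise from \cite{Harsanyi}, and semialgebraic genericity arguments from \cite{BZ}.

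\subsection{Contributions of the paper}

The main result is the following.

\begin{theorem}\label{main}
Consider a finite game satisfying A2 and A3.
\begin{itemize}
\item[(i)] A value function continuous under total variation exists if and only if some minimal block is aligned for all players. In that case there is a monotone value function with
\begin{equation}\label{lip}
|V^j(\mu)-V^j(\nu)|\le\|c^j\|_\infty\|\mu-\nu\|_{TV}\quad\text{for all }j,\mu,\nu.
\end{equation}
\item[(ii)] A monotone value function exists if and only if some minimal block is aligned for its active players.
\item[(iii)] A value function upper semicontinuous under weak convergence exists if and only if some minimal block is positively aligned for all players. The same is true for setwise convergence.
\item[(iv)] A value function continuous under weak convergence exists if and only if some pure action profile is a Nash equilibrium in every state. The same is true for setwise convergence.
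\item[(v)] Let $S$ be a minimal block with at least two active players, and let $N$ be a set of players containing the active ones. Then $S$ is aligned for all $j\in N$ if and only if
\begin{equation}\label{twoteam}
c^j(x,u)=\lambda_jc_0(x,u)+h^j(x),\qquad j\in N,\ (x,u)\in\X\times S,
\end{equation}
for some functions $c_0,h^j$ and scalars $\lambda_j$, with $\lambda_j\ne0$ for active $j$. It is positively aligned for all $j\in N$ if and only if all $\lambda_j$ can be taken nonnegative.
\end{itemize}
The conditions on the game in (i)--(iv) remain necessary if $V$ is defined only on the information structures with one fixed prior of full support.
\end{theorem}

In (\ref{twoteam}), the players with $\lambda_j>0$ form a team minimizing $c_0$, and those with $\lambda_j<0$ form a team maximizing it. If every action is strictly dominant in some state, which is the richness condition of \cite{WY}, then A2 holds and $\U$ is the only closed block. The theorem then reads as follows.

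\begin{corollary}\label{rich}
Suppose that each player has at least two actions, each action is strictly dominant in some state, and A3 holds. The following are equivalent:
\begin{itemize}
\item[(a)] some value function is continuous under total variation;
\item[(b)] some value function is monotone;
\item[(c)] up to positive scaling of costs and addition of functions of $x$, the game is a team problem or a zero-sum game between two teams.
\end{itemize}
A weakly or setwise upper semicontinuous value function exists exactly in the team case.
\end{corollary}

Section \ref{sec:blocks} proves (v), and Section \ref{sec:suff} proves sufficiency in (i)--(iv). Necessity, the main part of the theorem, is proved in Section \ref{sec:nec}. Its difficulty is that a selection could hide a jump or a loss by moving to another equilibrium.

\section{Minimal Blocks}\label{sec:blocks}

A2 is assumed from now on. It implies that, over any block, the beliefs at which two given actions tie lie in a hyperplane. Call a strictly positive belief \emph{regular} if it lies on none of these hyperplanes. Regular beliefs are dense. Hence a block is closed if and only if it contains every action that is the unique best response to some belief over it.

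\begin{lemma}\label{geometry}
Let $S$ be a minimal block and $i$ a player.
\begin{itemize}
\item[(a)] Each $a\in S^i$ is the best response to some regular belief over $S$.
\item[(b)] After an arbitrarily small perturbation, two regular beliefs are joined by a segment along which the best response changes only through switches. In particular, the switches of $i$ connect $S^i$.
\item[(c)] For a switch $e=(a,b)$ of $i$, let $H_e$ be the cone of strictly positive beliefs whose best responses in $S^i$ are exactly $a$ and $b$. Then $H_e\ne\emptyset$. If $\Delta_ec^j$ is not a multiple of $\Delta_ec^i$, then $\ip{\beta}{\Delta_ec^j}\ne0$ for some $\beta\in H_e$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise, deleting $a$ would leave a closed block.

(b) Perturb an endpoint so that the segment meets no intersection of two distinct tie hyperplanes. If three actions of $S^i$ were optimal at one of its points, their cost vectors would be collinear. One would then be a convex combination of the other two, contrary to (a).

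(c) By (a), $\Delta_ec^i$ takes both signs, so the hyperplane $\ip{\beta}{\Delta_ec^i}=0$ contains a strictly positive vector. Adding a small multiple of it to the belief in the definition of a switch gives a point of $H_e$. The set $H_e$ is relatively open in that hyperplane, so a linear functional vanishing on $H_e$ is a multiple of $\Delta_ec^i$.
\end{proof}

\smallskip
\emph{Proof of Theorem \ref{main}(v).}
The representation (\ref{twoteam}) implies alignment, and positive alignment if all $\lambda_j\ge0$. Conversely, let $c^N=(c^j)_{j\in N}$. Alignment gives $\Delta_ec^N=w_e\Delta_ec^{o(e)}$ with $w_e\in\R^N$ and $w_e^{o(e)}=1$. If $e'\to e$, then
\[
0\ne w_e\,\Delta_{e'}\Delta_ec^{o(e)}=\Delta_{e'}\Delta_ec^N=w_{e'}\,\Delta_e\Delta_{e'}c^{o(e')},
\]
so $w_e$ and $w_{e'}$ are parallel. By A3, all the $w_e$ are parallel.

Fix a switch $e_0$, and put $\lambda=w_{e_0}$ and $c_0=c^{o(e_0)}$. Every active player $j$ owns a switch, so $\lambda_j\ne0$. Every $\Delta_e$ annihilates $c^j-\lambda_jc_0$, which therefore depends only on $x$ by Lemma \ref{geometry}(b). Under positive alignment, $\lambda\ge0$. \hfill$\square$

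\section{Zero-Sum Games and Stochastic Teams}\label{sec:suff}

\subsection{A value for two teams without common randomness}

Since teammates randomize independently, the minimax theorem does not apply. We select an equilibrium level by a fixed point construction. The principle is that of minimax selectors of critical values \cite{Viterbo}; for a team facing one adversary, see also \cite{vSK}.

Let each player have a nonempty compact convex metrizable policy set $\Gamma^i$ in a locally convex space. Let $A$ and $B$ be the products of these sets over the minimizers and the maximizers, an empty product being a point. Let $f:A\times B\to\R$ be continuous, and affine in each player's policy.

A \emph{scheme} consists of a nonempty compact convex subset $Z$ of a Hausdorff locally convex space and continuous maps $\phi:A\times Z\to Z$ and $\psi:A\times Z\to B$. Its \emph{guarantee} is
\[
\min\{f(p,\psi(p,z)):\ p\in A,\ z\in Z,\ \phi(p,z)=z\}.
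\]
The constraint set is compact, and it is nonempty by the Schauder--Tychonoff theorem. Let $v(f)$ be the supremum of all guarantees.

\begin{lemma}\label{selector}
\begin{itemize}
\item[(a)] Let $f'$ on $A'\times B'$ be another such function. If $\xi:A'\to A$ and $\chi:B\to B'$ are continuous and $f(\xi(p'),q)\le f'(p',\chi(q))+\delta$ for all $p',q$, then $v(f)\le v(f')+\delta$.
\item[(b)] There is a Nash equilibrium $(p,q)$ with $f(p,q)=v(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A scheme for $f$ gives a scheme for $f'$ with maps $\phi(\xi(p'),z)$ and $\chi(\psi(\xi(p'),z))$. The guarantee drops by at most $\delta$.

(b) We use Nash's improvement map \cite{Nash}. Let $(\sigma_m)$ be dense in $\Gamma^i$, and let $r_m(\gamma)$ be the positive part of Player $i$'s gain from deviating to $\sigma_m$. Replace $\gamma^i$ by
\[
\frac{\gamma^i+\sum_m2^{-m}r_m(\gamma)\sigma_m}{1+\sum_m2^{-m}r_m(\gamma)}.
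\]
This map is continuous. It fixes $\gamma$ if $\gamma^i$ is a best response, and otherwise strictly benefits Player $i$. Composing these maps within each team gives continuous maps $\Phi:A\times B\to A$ and $\Psi:A\times B\to B$ with
\[
G_-(p,q):=f(p,q)-f(\Phi(p,q),q)\ge0,\quad G_+(p,q):=f(p,\Psi(p,q))-f(p,q)\ge0.
\]
If $G_-(p,q)=0$, then $\Phi(p,q)=p$ and every minimizer is best responding. The analogous statement holds for $G_+$.

Take a scheme $(Z,\phi,\psi)$ with guarantee at least $v(f)-\epsilon$. Define a scheme on $Z\times B$ by
\[
\phi'(p',z,q')=(\phi(p,z),\Psi(p,q)),\qquad\psi'(p',z,q')=q',
\]
where $p=\Phi(p',q')$ and $q=\psi(p,z)$. Its guarantee is at most $v(f)$, so it has a fixed point with $f(p',q')\le v(f)$. There $\phi(p,z)=z$ and $q'=\Psi(p,q)$. Thus $f(p,q)\ge v(f)-\epsilon$, and
\[
v(f)\ge f(p',q')=f(p,q)+G_+(p,q)+G_-(p',q').
\]
Let $\epsilon\to0$ along a sequence for which $(p,q,p',q')$ converges. In the limit both gains vanish. Hence $p=p'$ and $q=q'$, and $(p,q)$ is an equilibrium with $f(p,q)=v(f)$.
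\end{proof}

\subsection{Proof of sufficiency in Theorem \ref{main}}

Restrict the players to the given minimal block $S$. Since $S$ is closed, every equilibrium of the restricted game is an equilibrium of the original game.

\emph{Step 1: two teams.} Suppose that (\ref{twoteam}) holds for a set $N$ containing the active players. For active $i$, let $\Gamma^i$ be the set of policies with values in $S^i$, with the weak$^*$ topology of $L^\infty(Q^i)^{S^i}$. It is compact, convex and metrizable. The function $f_\mu(\gamma)=E^{\mu,\gamma}[c_0]$ is jointly continuous, as one sees by approximating the density of $\mu$ in $L^1$ by finite sums of product functions.

The number $v(f_\mu)$ does not depend on the reference measures. Indeed, if $Q^i\ll\tilde Q^i$, policies can be restricted from $\tilde Q^i$ to $Q^i$, and extended by a fixed action on $\{dQ^i/d\tilde Q^i=0\}$. Both maps are continuous, so Lemma \ref{selector}(a) applies in both directions. Any two choices of references can be compared with their average.

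Select an equilibrium at level $v(f_\mu)$, letting the choice depend only on the joint law of $x$ and the active players' measurements. This defines a value function with
\[
V^j(\mu)=\lambda_jv(f_\mu)+E^\mu[h^j],\qquad j\in N.
\]

Garbling an inactive player's measurement leaves $V$ unchanged. For active $i$, use $Q^i\kappa^i$ as the reference for $\kappa^i\mu$. Composition with $\kappa^i$ maps policies under $\kappa^i\mu$ continuously to policies under $\mu$, and it preserves expected costs. By Lemma \ref{selector}(a), garbling weakly raises $v$ if $\lambda_i>0$ and weakly lowers it if $\lambda_i<0$. So $V$ is monotone.

For $j\in N$ with $\lambda_j\ne0$, we have $V^j(\mu)=\lambda_jv(J^j(\mu,\cdot)/\lambda_j)$. Lemma \ref{selector}(a), with common references for $\mu$ and $\nu$, gives (\ref{lip}) for this $j$. If $\lambda_j=0$, the bound is immediate.

With no active player, (\ref{twoteam}) holds trivially for all players. With one active player $i$, it holds for $N=\{i\}$. In view of (v), this proves sufficiency in (ii), and also in (i) unless exactly one player is active.

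\emph{Step 2: one active player.} Let $i$ be the only active player, so that beliefs are vectors in $\R_+^{\X}$, and let $S$ be aligned for all players. For regular $\beta$ with best response $a$, put $F(\beta)=\ip{\beta}{c(\cdot,a)}\in\R^n$. By alignment, $F$ has no jumps along the segments of Lemma \ref{geometry}(b). Thus $F^j$ is $\|c^j\|_\infty$-Lipschitz for the $\ell^1$ norm, and $F$ extends continuously to $\R_+^{\X}$.

By taking limits, each $\beta$ has a best response $a\in S^i$ with $F(\beta)=\ip{\beta}{c(\cdot,a)}$. Write the law of $(x,y^i)$ as $\beta_y(x)Q^i(dy)$, and let Player $i$ use the first such action for $\beta_y$. The resulting value function $V(\mu)=\int F(\beta_y)Q^i(dy)$ satisfies (\ref{lip}). It is monotone, because $V^i$ is the optimal cost of a single decision maker and the other measurements play no role. This completes (i).

\emph{Step 3: weak convergence.} Let $S$ be positively aligned for all players. We claim that some equilibrium minimizes all the $J^j(\mu,\cdot)$ simultaneously among policies with values in $S$. Unless exactly one player is active, (\ref{twoteam}) holds with $\lambda\ge0$, and a minimizer of $f_\mu$ will do.

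In the remaining case, use the policy of Step 2. Let $\beta$ be regular and let $a'\in S^i$. Follow a segment as in Lemma \ref{geometry}(b) from $\beta$ to a belief with best response $a'$, meeting the best responses $a_0,\dots,a_L=a'$. Each $\ip{\beta}{c^i(\cdot,a_t)-c^i(\cdot,a_{t+1})}$ is negative, so the corresponding quantity for $c^j$ is nonpositive. Summing gives $F^j(\beta)=\min_{a\in S^i}\ip{\beta}{c^j(\cdot,a)}$. By continuity this holds for all $\beta$, which proves the claim.

We thus have a value function with $V^j(\mu)=\inf_\gamma J^j(\mu,\gamma)$. As in \cite{HBY}, the infimum can be restricted to continuous kernels, which are dense in $L^1$. So $V^j$ is an infimum of weakly continuous functions. It is weakly, and hence setwise, upper semicontinuous. This proves (iii).

For (iv), if $u$ is an equilibrium in every state, take $V(\mu)=E^\mu[c(x,u)]$. \hfill$\square$

\section{General Games}\label{sec:nec}

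Fix a prior $\zeta$ of full support. We first construct an information structure with finitely many equilibria. We then add unlikely types whose actions are forced in each of these equilibria. Finally, we use such types to rule out every selection.

\subsection{An information structure with finitely many equilibria}

Write $\X=\{1,\dots,d\}$ and $\varphi_x(y)=1+\delta y^x$ for $y\in[0,1]$, where $\delta>0$ is small. Given polynomials $\rho=(\rho^1,\dots,\rho^n)$ that are positive on $[0,1]$, let $\mu_\rho$ have prior $\zeta$ and conditionally independent measurements in $[0,1]$, the density of $y^i$ given $x$ being proportional to $\varphi_x\rho^i$.

A policy profile $\sigma$ determines the array
\[
M^i(x,a)=\int_0^1\varphi_x(y)\rho^i(y)\sigma^i(a|y)\,dy,
\]
which we denote by $M(\sigma)$. It belongs to the set $\mathcal M$ of nonnegative arrays satisfying
\[
Z^i_M(x):=\sum_aM^i(x,a)>0,\qquad M^i(x,a)\le(1+\delta)M^i(x',a)\quad\text{for all }i,x,x',a.
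\]
For $M\in\mathcal M$, put $q_M^i(a|x)=M^i(x,a)/Z_M^i(x)$ and
\[
C^i_M(y,a)=\sum_x\frac{\zeta(x)\varphi_x(y)}{Z_M^i(x)}\,c^i\big(x,a,q_M^{-i}(\cdot|x)\big).
\]
Against $\sigma$, Player $i$'s optimal actions at $y$ are the minimizers of $C^i_{M(\sigma)}(y,\cdot)$.

Uniformly on $\mathcal M$, the mixed actions $q_M^j(\cdot|x)$ vary with $x$ by $O(\delta)$. The $\varphi_x$ are linearly independent. By A2 and compactness of the set of mixed profiles, we can therefore fix $\delta$ so that, for all $M\in\mathcal M$ and $a\ne b$,
\begin{equation}\label{poly}
C_M^i(\cdot,a)-C_M^i(\cdot,b)\ \text{ is a nonzero polynomial of degree at most }d.
\end{equation}

\begin{lemma}\label{finite}
For some $\rho$, the structure $\mu_\rho$ has finitely many equilibria up to null sets, and all of them are pure.
\end{lemma}

\begin{proof}
Let $R^i_a(M)$ be the relatively open set of $y\in[0,1]$ at which $a$ is the unique minimizer of $C^i_M(y,\cdot)$. By (\ref{poly}), there are at most $d|\U|^2$ tie points, and the minimizer is constant between consecutive ones. Put $D=(d|\U|^2+1)(d+1)$, and let $\mathcal R$ be the vector space of $n$-tuples of polynomials of degree at most $D$. Define a linear map on $\mathcal R$ by
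\[
(L_M\rho)^i(x,a)=\int_{R_a^i(M)}\varphi_x\rho^i\,dy.
\]
Every equilibrium $\sigma$ of $\mu_\rho$ is almost everywhere pure and determined by $M=M(\sigma)$, and this array solves $M=L_M\rho$.

We claim that the range of $L_M$ is the whole coordinate subspace $E(M)$ of arrays that vanish at $(i,x,a)$ whenever $R_a^i(M)=\emptyset$. Suppose that $\theta\in E(M)$ is orthogonal to the range. For each $i$, the function
\[
\omega=\sum_{x,a}\theta^i(x,a)\varphi_x1_{R^i_a(M)}
\]
is then orthogonal to all polynomials of degree at most $D$. Apart from finitely many points, $[0,1]$ is covered by at most $D$ intervals on each of which $\omega$ has constant sign or vanishes. Hence some nonzero polynomial $P$ of degree at most $D$ satisfies $P\omega\ge0$ almost everywhere. It follows that $\omega=0$ almost everywhere. Linear independence of the $\varphi_x$ gives $\theta=0$, proving the claim.

The set $\Sigma=\{(M,\rho)\in\mathcal M\times\mathcal R:M=L_M\rho\}$ is semialgebraic. Indeed, the endpoints of the intervals forming $R_a^i(M)$ are semialgebraic in $M$, and the integrals are polynomials in these endpoints and in $\rho$.

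For a coordinate subspace $E$, consider the part of $\Sigma$ where $E(M)=E$. Its projection to the first factor lies in $E$. By the claim, its nonempty fibers have dimension $\dim\mathcal R-\dim E$. We use the fiber dimension formula: a semialgebraic set whose fibers all have dimension $k$ over an image of dimension $l$ has dimension $k+l$ \cite[Chapter 4]{vdD}. It gives $\dim\Sigma\le\dim\mathcal R$. Applied to the other projection, it shows that the $\rho$ with a fiber of positive dimension form a set of dimension less than $\dim\mathcal R$. Choose a positive $\rho$ outside this set. Its fiber is finite.
\end{proof}

Fix this $\rho$, write $\mu_0=\mu_\rho$, and let $\gamma_1,\dots,\gamma_r$ be its equilibria. We call the indices $k=1,\dots,r$ \emph{branches}. For each $i$, choose a closed interval $I^i\subset[0,1]$ of positive length containing no tie point of any $C^i_{M(\gamma_k)}$. On $I^i$, the policy $\gamma^i_k$ plays a constant action $u_k^i$ with a uniformly strict preference.

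\subsection{Adding unlikely types}

A \emph{gadget} consists of finite sets $T^i$ of \emph{types} and a nonnegative measure $g$ on $\X\times\prod_i(T^i\cup\{*\})$, with total mass $|g|$. A \emph{realization} assigns to the types $\tau\in T^i$ atomless probability measures $\pi^i_\tau$, carried by disjoint Borel subsets of $\R\setminus[0,1]$. Let $\pi^i_*$ be uniform on $I^i$, and put
\[
\mu[g]=\mu_0+\sum_{x,\tau^1,\dots,\tau^n}g(x,\tau^1,\dots,\tau^n)\,\delta_x\otimes\Big(\bigotimes_i\pi^i_{\tau^i}-\bigotimes_i\pi^i_*\Big).
\]
The density of $\mu_0$ is bounded below. So, for small $|g|$, the measure $\mu[g]$ is an information structure with prior $\zeta$ that satisfies A1 and has positive density on $\X\times[0,1]^n$.

\begin{lemma}\label{rigid}
There is $\epsilon_0>0$ such that, for every realized gadget with $|g|<\epsilon_0$, every equilibrium of $\mu[g]$ coincides almost everywhere on $[0,1]$ with one of the $\gamma_k$.
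\end{lemma}

\begin{proof}
Otherwise, take violating equilibria $\sigma_m$ of $\mu[g_m]$ with $|g_m|\to0$. We may assume that $M(\sigma_m)\to M\in\mathcal M$. For almost every $y\in[0,1]$, the policy $\sigma_m^i$ uses only minimizers of
\[
C^i_{M(\sigma_m)}(y,a)+1_{I^i}(y)\,O(|g_m|).
\]
By (\ref{poly}), $\sigma_m$ converges almost everywhere on $[0,1]$ to the pure profile $\gamma$ minimizing the $C^i_M$. Dominated convergence gives $M=M(\gamma)$, so $\gamma=\gamma_k$ for some $k$.

For large $m$, the action $u^i_k$ is the unique minimizer throughout $I^i$, both with and without the error term. Outside $I^i$ there is no error term. Thus the restriction of $\sigma_m$ to $[0,1]$ is an exact equilibrium of $\mu_0$, a contradiction.
\end{proof}

Put $s_k^i(*)=u_k^i$. Call a gadget \emph{solved} if its types can be ordered, and assigned actions $s_k^i(\tau)$ for every branch $k$, with the following property. The action $s_k^i(\tau)$ is the unique best response of $\tau$ whenever the symbols $*$ and all earlier types follow $s_k$, whatever pure actions the later types take.

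These strict inequalities survive randomization by later types, positive scaling of $g$, and the addition of sufficiently small mass. By Lemma \ref{rigid} and induction along the order, every equilibrium of a solved gadget with $|g|<\epsilon_0$ has one of the cost vectors
\[
W_k(g)=J(\mu_0,\gamma_k)+\sum_{x,\tau}g(x,\tau)\big[c(x,s_k(\tau))-c(x,u_k)\big],
\]
where $\tau$ ranges over profiles. These vectors do not depend on the realization. Hence every value function satisfies
\begin{equation}\label{branches}
V(\mu[g])\in\{W_1(g),\dots,W_r(g)\}.
\end{equation}

\emph{Attaching a type.} Given a solved gadget, let $P_k$ be the block with factors $P_k^j=s_k^j(T^j\cup\{*\})$. For each action in $P^j_k$, fix a representative in $T^j\cup\{*\}$ that plays it on branch $k$. Let $\beta$ be a belief of Player $i$ over a block $S\subset P_k$. To \emph{attach} $\beta$ for branch $k$ is to add a new type of Player $i$, placing mass $\beta(x,u^{-i})$ on the state $x$, the new type, and the representatives of $u^{-i}$.

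On branch $k$ the new type has belief $\beta$. On any branch, a tie between two of its actions is a linear equation in $\beta$, and the equation is nontrivial by A2. Call $\beta$ \emph{generic} if it satisfies none of these finitely many equations. Generic beliefs over $S$ are dense. Attaching a sufficiently small multiple of one preserves solvedness and all previously assigned actions.

\begin{lemma}\label{library}
There is a solved gadget $g_0$ with $|g_0|<\epsilon_0$ for which every $P_k$ is closed.
\end{lemma}

\begin{proof}
Start with no types. If $P_k$ is not closed, some generic belief over $P_k$ has its best response outside $P_k$. Attach a small multiple of it. This enlarges $P_k$ and shrinks no other $P_l$, so the procedure terminates.
\end{proof}

Fix $g_0$, its representatives, and a minimal block $S_k\subset P_k$ for each $k$. A \emph{test} is a further collection of new types, whose mass involves only one another and the symbols of $g_0$. There is $\epsilon_1>0$ such that tests of total mass below $\epsilon_1$ keep $|g|<\epsilon_0$ and do not alter the forced actions in $g_0$. We always scale tests to stay below this bound. Distinct tests then do not interact. If each is solved together with $g_0$, so is their union, and their contributions to $W_k$ add.

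\emph{Pair tests.} Let $e=(a,b)$ be a switch of $S_k$, and let $\alpha$ be a generic belief over $S_k$ with best response $a$. By Lemma \ref{geometry}(a), there is a large belief $\alpha'$ such that $\alpha'$ and $\alpha+\alpha'$ are generic with best response $b$. The \emph{split} form of the test attaches $\alpha$ and $\alpha'$ as two types. The \emph{merged} form attaches $\alpha+\alpha'$ as one type. Then
\begin{equation}\label{pair}
W_k(\text{split})-W_k(\text{merged})=\ip{\alpha}{\Delta_ec}.
\end{equation}

Every realization of the merged form is a setwise limit of realizations of the split form. To see this, let $\pi$ realize the merged type, and let $B_m$ be the set on which the $m$th binary digit of the distribution function of $\pi$ is one. Then $\pi(\cdot|B_m)$ and $\pi(\cdot|B_m^c)$ both converge setwise to $\pi$. Use them to realize the two types. Setwise convergence is preserved by products with fixed measures.

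\subsection{Necessity of the continuity criteria}

Weak continuity and weak upper semicontinuity imply their setwise counterparts. So in (iii) and (iv) it suffices to treat setwise convergence.

\smallskip
\emph{Proof of necessity in Theorem \ref{main}(i).}
Suppose that $V$ is continuous under total variation and that no minimal block is aligned for all players. We exclude the branches one at a time. Assume that adding tests to $g_0$ has produced a realized solved gadget $g$ with
\begin{equation}\label{excluded}
V(\mu[g])\ne W_l(g)\quad\text{for all }l<k.
\end{equation}
By continuity, (\ref{excluded}) persists after adding any solved test of sufficiently small mass.

By Lemma \ref{geometry}(c), $S_k$ has a switch $e=(a,b)$ and a belief $\beta_0\in H_e$ with $\ip{\beta_0}{\Delta_ec}\ne0$. Scale $\beta_0$ to be small. For $\beta$ near $\beta_0$, let $g_\beta$ be obtained by attaching $\beta$, with a fixed realization. For generic $\beta$, the new type plays $a$ or $b$ on branch $k$, according to the sign of $\ip{\beta}{\Delta_ec^{o(e)}}$.

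As $\beta\to\beta_0$ from the two sides, the limits of $W_k(g_\beta)$ differ by $\ip{\beta_0}{\Delta_ec}$. But $V(\mu[g_\beta])$ is continuous at $\beta_0$. Hence $V(\mu[g_\beta])\ne W_k(g_\beta)$ for some generic $\beta$ near $\beta_0$. This is (\ref{excluded}) with $k+1$ in place of $k$. After $r$ steps we contradict (\ref{branches}). \hfill$\square$

\smallskip
\emph{Proof of necessity in Theorem \ref{main}(iv).}
Suppose that $V$ is setwise continuous, and hence continuous under total variation. If no pure profile is an equilibrium in every state, no closed block is a singleton. So each $S_k$ has a switch $e$.

Repeat the preceding induction, adding a small pair test for $e$ at step $k$. The owner's coordinate in (\ref{pair}) is strictly negative. By setwise continuity, $V$ cannot equal $W_k$ both at the merged form and along a sequence of split forms converging to it. One of these structures therefore excludes branch $k$, and we again contradict (\ref{branches}). \hfill$\square$

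\smallskip
\emph{Proof of necessity in Theorem \ref{main}(iii).}
Suppose that $V$ is setwise upper semicontinuous and that no minimal block is positively aligned for all players. For each $k$, choose a player $j_k$ and a switch $e$ of $S_k$ at which positive alignment fails.

We can orient $e=(a,b)$ and find a generic $\alpha$ with best response $a$ and $\ip{\alpha}{\Delta_ec^{j_k}}>0$. If $\Delta_ec^{j_k}$ is a negative multiple of $\Delta_ec^{o(e)}$, any generic $\alpha$ with best response $a$ works. If it is not a multiple, take $\alpha$ near the belief from Lemma \ref{geometry}(c). We obtain a pair test whose splitting raises $W_k^{j_k}$.

For each $k$, add $r$ merged copies of this test, with copy $(k,t)$ scaled by $\eta^{t+1}$ for $0\le t<r$. Call the gadget $g^0$, realize it, and choose $k_0$ with $V(\mu[g^0])=W_{k_0}(g^0)$. Given $g^t$ and $k_t$, let $g^{t+1}$ be obtained by splitting copy $(k_t,t)$.

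Along realizations of $g^{t+1}$ converging setwise to $\mu[g^t]$, some branch $k_{t+1}$ is selected infinitely often. Fix a realization selecting it. Upper semicontinuity gives
\[
W_{k_{t+1}}(g^{t+1})\le W_{k_t}(g^t)\quad\text{in every coordinate}.
\]
Two of $k_0,\dots,k_r$ coincide, say $k_t=k_{t'}=k$ with $t<t'$. Then $W_k(g^{t'})\le W_k(g^t)$. However, the split at step $t$ raises $W^{j_k}_k$ by a fixed positive multiple of $\eta^{t+1}$, while the later splits change it by $O(\eta^{t+2})$. The constants depend only on the $r$ tests, so this is a contradiction if $\eta$ was chosen small. \hfill$\square$

\subsection{Necessity of the monotonicity criterion}

We need a test in which information hurts the player who receives it. The information will change that player's action on a rare event, and the change will travel through the influence graph to a switch at which the player has much more at stake.

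\begin{lemma}\label{chain}
Assume A3, and suppose that $S_k$ is not aligned for an active player $j$. There is a test with two solved forms, the merged one obtained from the split one by identifying two types of Player $j$, such that
\[
W_k^j(\text{split})>W_k^j(\text{merged}).
\]
\end{lemma}

\begin{proof}
Let $e$ be a switch at which alignment for $j$ fails. Its owner is not $j$, so $S_k$ has at least two active players. By A3 there is a path $e_0\to\dots\to e_L=e$ with $o(e_0)=j$. Write $i_t=o(e_t)$ and $e_t=(a_t,b_t)$.

Choose $\beta_t\in H_{e_t}$ for $1\le t\le L$. By Lemma \ref{geometry}(c), we can choose $\beta_L$ and orient $e_L$ so that $\ip{\beta_L}{\Delta_{e_L}c^j}>0$. Put $D_t=\Delta_{e_t}c^{i_t}$. Working backwards from $t=L$, choose a state and actions in $S_k$ of the players other than $i_{t-1},i_t$, together denoted $z_t$, and orient $e_{t-1}$, so that
\begin{equation}\label{push}
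D_t(z_t,a_{t-1})<D_t(z_t,b_{t-1}).
\end{equation}
This is possible because $e_{t-1}\to e_t$.

Start with a pair test for $e_0$, with types $\tau_0,\tau_0'$ and beliefs $\alpha,\alpha'$. Scale up $\beta_L$ until
\begin{equation}\label{loss}
\ip{\alpha}{\Delta_{e_0}c^j}+\sum_{t=1}^L\ip{\beta_t}{\Delta_{e_t}c^j}>0.
\end{equation}
For $t=1,\dots,L$ in turn, add a type $\tau_t$ of Player $i_t$ as follows. Place a small mass $\eta_t>0$ on the point consisting of $\tau_{t-1}$, $\tau_t$, and the state and representatives specified by $z_t$. Also attach to $\tau_t$ a belief $\beta_t'=\beta_t+O(\eta_t)$ over $S_k$ satisfying
\[
\ip{\beta_t'}{D_t}+\eta_tD_t(z_t,a_{t-1})<0<\ip{\beta_t'}{D_t}+\eta_tD_t(z_t,b_{t-1}).
\]
By (\ref{push}) and $\ip{\beta_t}{D_t}=0$, a nonempty open set of such $\beta'_t$ is available. By A2, avoiding finitely many affine hyperplanes ensures that $\tau_t$ has a unique best response on every branch and for every action of $\tau_{t-1}$.

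At each step, take $\eta_t$ so small that it overturns none of the strict preferences of $\tau_{t-1}$. For $t=1$, require this also of the type obtained by merging $\tau_0$ and $\tau_0'$. Both forms of the test are then solved.

On branch $k$, the type $\tau_t$ answers $a_{t-1}$ with $a_t$, and $b_{t-1}$ with $b_t$. Indeed, its belief is over the closed block $S_k$ and near $\beta_t\in H_{e_t}$, so no other action can be its unique best response. In the merged form the chain therefore plays $b_0,\dots,b_L$. In the split form it plays $a_0,\dots,a_L$, while $\tau'_0$ plays $b_0$. The change in $W^j_k$ is the left side of (\ref{loss}) plus $O(\sum_t\eta_t)$, which is positive for small $\eta_t$. Finally, scale down the whole test.
\end{proof}

\smallskip
\emph{Proof of necessity in Theorem \ref{main}(ii).}
Suppose that $V$ is monotone and that no minimal block is aligned for its active players. For each $k$, Lemma \ref{chain} supplies a test and a player $j_k$. Add $r$ copies of each test. For $m=(m_1,\dots,m_r)\in\{0,\dots,r\}^r$, let $g^m$ have the first $m_k$ copies of the $k$th test split and the rest merged. Fix a realization of the fully split gadget, and realize each merged type by the measure of its $\tau_0'$.

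Suppose that $m$ and $m'$ differ only in coordinate $k$, with $m_k<m_k'$. Then $\mu[g^m]$ is obtained from $\mu[g^{m'}]$ by garbling the measurement of Player $j_k$: measurements of the relevant types $\tau_0$ are replaced by fresh draws for the corresponding $\tau_0'$. Therefore
\[
V^{j_k}(\mu[g^{m'}])\le V^{j_k}(\mu[g^m]),\qquad\text{whereas}\qquad W_k^{j_k}(g^{m'})>W_k^{j_k}(g^m).
\]
So $V$ agrees with $W_k$ at no more than one point of each line in direction $k$, and hence at no more than $(r+1)^{r-1}$ points. All branches together account for at most $r(r+1)^{r-1}<(r+1)^r$ points. This contradicts (\ref{branches}) and completes the proof of Theorem \ref{main}. \hfill$\square$

\begin{example}\rm
Consider the two-player investment game with $\X=\{-2,1\}$, $\U^i=\{0,1\}$ and $c^i=-u^i(x+u^{-i})$. It is a supermodular potential game satisfying the hypotheses of Corollary \ref{rich}. Player 1's switch changes $c^1$ by $-(x+u^2)$ and $c^2$ by $-u^2$, and these are not proportional. So no equilibrium selection is continuous under total variation, and none is monotone. The team with cost $-(u^1+u^2)x-u^1u^2$ has the same equilibria under every information structure, and its optimal cost has both properties.
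\end{example}

\begin{remark}\rm
Neither assumption can be omitted from Theorem \ref{main}. Matching pennies with costs independent of $x$ violates A2. It has a constant value function but no pure equilibrium, so (iv) fails. For A3, let two players simultaneously play a team problem and a zero-sum game, each as in Corollary \ref{rich}, on separate state and action coordinates, and add the costs. The sum of the two values is continuous and monotone, although (\ref{twoteam}) fails. Note that A3 was not used for necessity in (i), (iii) or (iv).
\end{remark}

\section{Conclusion}

For finite games satisfying A2 and A3, we determined when some selection of equilibrium costs is continuous, upper semicontinuous or monotone in the information structure. When every player has a choice and every action is strictly dominant in some state, continuity under total variation and monotonicity each single out teams and zero-sum games between two teams. Upper semicontinuity under weak or setwise convergence then singles out teams. For two players in this setting, the classes treated in \cite{HBY} are the only ones for which its total variation theorems can hold.

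The converses use finite action spaces and measurements that are correlated given the state. We do not treat continuous action spaces, value functions defined only for conditionally independent channels, or the full classification without A3.

\begin{thebibliography}{99}

\bibitem{BGSZ} B. Bassan, O. Gossner, M. Scarsini and S. Zamir, \emph{Positive value of information in games}, Internat. J. Game Theory, 32 (2003), pp. 17--31.

\bibitem{BMV} D. Bergemann, S. Morris and R. Veiel, \emph{A strategic topology on information structures}, arXiv:2411.09149.

\bibitem{BWOJ} N. Bertschinger, D. H. Wolpert, E. Olbrich and J. Jost, \emph{Value of information in noncooperative games}, arXiv:1401.0001.

\bibitem{Blackwell} D. Blackwell, \emph{Equivalent comparisons of experiments}, Ann. Math. Statist., 24 (1953), pp. 265--272.

\bibitem{BZ} L. E. Blume and W. R. Zame, \emph{The algebraic geometry of perfect and sequential equilibrium}, Econometrica, 62 (1994), pp. 783--794.

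\bibitem{DLR} B. De Meyer, E. Lehrer and D. Rosenberg, \emph{Evaluating information in zero-sum games with incomplete information on both sides}, Math. Oper. Res., 35 (2010), pp. 851--863.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{GPR} F. Gensbittel, M. P\k{e}ski and J. Renault, \emph{Value-based distance between information structures}, Theoret. Econ., 17 (2022); arXiv:2109.06656.

\bibitem{Harsanyi} J. C. Harsanyi, \emph{Games with randomly disturbed payoffs}, Internat. J. Game Theory, 2 (1973), pp. 1--23.

\bibitem{Hirshleifer} J. Hirshleifer, \emph{The private and social value of information and the reward to inventive activity}, Amer. Econ. Rev., 61 (1971), pp. 561--574.

\bibitem{HBYcomp} I. Hogeboom-Burr and S. Y\"uksel, \emph{Comparison of information structures for zero-sum games and a partial converse to Blackwell ordering in standard Borel spaces}, arXiv:2005.06673.

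\bibitem{HBY} I. Hogeboom-Burr and S. Y\"uksel, \emph{Continuity properties of value functions in information structures for zero-sum and general games and stochastic teams}, arXiv:2109.11035.

\bibitem{HBYteams} I. Hogeboom-Burr and S. Y\"uksel, \emph{Zero-sum games involving teams against teams: existence of equilibria, and comparison and regularity in information}, arXiv:2206.12048.

\bibitem{KM} A. Kajii and S. Morris, \emph{Payoff continuity in incomplete information games}, J. Econom. Theory, 82 (1998), pp. 267--276.

\bibitem{KTZ} M. I. Kamien, Y. Tauman and S. Zamir, \emph{On the value of information in a strategic conflict}, Games Econom. Behav., 2 (1990), pp. 129--153.

\bibitem{KGY} E. Kaz{\i}kl{\i}, S. Gezici and S. Y\"uksel, \emph{Truth revelation, information hiding, or misinformation: characterization of equilibrium outcomes in signaling games}, arXiv:2609.05489.

\bibitem{LRS} E. Lehrer, D. Rosenberg and E. Shmaya, \emph{Signaling and mediation in games with common interests}, Games Econom. Behav., 68 (2010), pp. 670--682.

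\bibitem{MS} L. M. Marx and J. M. Swinkels, \emph{Order independence for iterated weak dominance}, Games Econom. Behav., 18 (1997), pp. 219--245.

\bibitem{MW} P. R. Milgrom and R. J. Weber, \emph{Distributional strategies for games with incomplete information}, Math. Oper. Res., 10 (1985), pp. 619--632.

\bibitem{MU} S. Morris and T. Ui, \emph{Best response equivalence}, Games Econom. Behav., 49 (2004), pp. 260--287.

\bibitem{Nash} J. Nash, \emph{Non-cooperative games}, Ann. of Math., 54 (1951), pp. 286--295.

\bibitem{Peski} M. P\k{e}ski, \emph{Comparison of information structures in zero-sum games}, Games Econom. Behav., 62 (2008), pp. 732--735.

\bibitem{Rubinstein} A. Rubinstein, \emph{The electronic mail game}, Amer. Econ. Rev., 79 (1989), pp. 385--391.

\bibitem{vSK} B. von Stengel and D. Koller, \emph{Team-maxmin equilibria}, Games Econom. Behav., 21 (1997), pp. 309--321.

\bibitem{Viterbo} C. Viterbo, \emph{Symplectic topology as the geometry of generating functions}, Math. Ann., 292 (1992), pp. 685--710.

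\bibitem{Voorneveld} M. Voorneveld, \emph{Preparation}, Games Econom. Behav., 48 (2004), pp. 403--414.

\bibitem{WY} J. Weinstein and M. Yildiz, \emph{A structure theorem for rationalizability with application to robust predictions of refinements}, Econometrica, 75 (2007), pp. 365--400.

\bibitem{YL} S. Y\"uksel and T. Linder, \emph{Optimization and convergence of observation channels in stochastic control}, SIAM J. Control Optim., 50 (2012), pp. 864--887.

\end{thebibliography}

\end{document}
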